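# GRID METHODS FOR NONSEPARABLE CONVEX OPTIMIZATION: THE TRADE-OFF BETWEEN WORK AND RESOLUTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized algorithm is given for minimizing a continuous convex function over a compact convex subset of $[0,K]^n$, using only feasibility tests and comparisons at integer points. It starts from a feasible ball of radius $R$, where $R$ is at least a constant multiple of $\sqrt n$. With probability at least $2/3$ it finds a feasible integer point as good as the worst point of every feasible ball of that radius. The work is $(n\ln K)^{O(1)}\exp(O(n^2/R^2))$, with no separability, smoothness or Lipschitz assumption. For $K\ge 28R$ the exponent $n^2/R^2$ is optimal up to a constant factor.

For differentiable convex objectives that are $L$-Lipschitz on the box, the best worst-case error obtainable from $N$ grid values has order $L\sqrt{n\min\{K,n/\ln N\}}$. This holds for $K\ge18$ and for $N$ between a fixed power of $n\ln K$ and a fixed exponential in $n$. The analysis also removes the number of facets from the Kannan–Vempala condition for sampling lattice points.

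## 1. Introduction

This paper concerns the convex program

$$\min\ f(x)\qquad s.t.\ x\in F, \tag{P}$$

where $F$ is a compact convex subset of $H=[0,K]^n$, $K$ is an integer, $n\ge2$, and $f$ is continuous and convex on $F$. We set $f=+\infty$ outside $F$. Information is available only on the *grid* $\mathbf Z^n$; other gridsizes reduce to this one by scaling. A *probe* either tests a grid point for feasibility or compares $f$ at two feasible grid points.

Let $B(x,R)$ denote the closed Euclidean ball, and define the *optimal value at resolution* $R$ by

$$v(R):=\min\Big\{\max_{B(x,R)}f\ \Big|\ B(x,R)\subseteq F\Big\}.$$

Given one ball $B(x^0,R)\subseteq F$, we seek a grid point $z$ with $f(z)\le v(R)$. For example, if the ball of radius $R$ about an optimal solution is feasible and $f$ is $L$-Lipschitz there, then such a point has error at most $LR$.

The method of [Feijoo and Meyer, 84] escapes the exponential cost of a full grid by sampling along coordinate lines, and its convergence proof lets the gridsize tend to zero. This leaves open how much of a grid of given size must be inspected to reach a given accuracy. We show that resolution $R$ costs $\exp(\Theta(n^2/R^2))$ probes, up to a polynomial in $n\ln K$, whenever $c_0\sqrt n\le R\le K/28$. Here and below, $c_0,c_1,\dots$ and all implied constants are absolute. When $K\ge n$ and $\ln K$ is polynomial in $n$, the resolution attainable with polynomial work therefore has order $n/\sqrt{\ln n}$.

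The algorithm reads the grid through random rounding. Let $W$ and $U$ be independent and uniform on $[-1,1]^n$ and $[0,1)^n$, and put

$$Y_\sigma(x):=\lfloor x+\sigma W+U\rfloor ,$$

with the floor taken coordinatewise. We draw $M$ copies of $(W,U)$ once, and call the resulting $M$ grid points the *roundings of $x$ of width $\sigma$*. For $T\subseteq\mathbf R^n$, let $A(T)$ be the set of $x$ for which at least 95% of the roundings of width 200 lie in $T$. Define $S(T)$ in the same way with width 0. The integers $M$, $J_1$, $J$ and the random walk $\mathcal P$ are specified in sections 2 and 3.

**Algorithm 1.1:**

**Step 0:** *Let $T^1:=B(x^0,R)$ and $j\leftarrow1$. By rejection from $T^1$, draw a list of $(n+2)J$ independent uniform points of $A(T^1)$.*

**Step 1:** *If $j\le J_1$, let $T^{j+1}:=F\cap B(x^0,(1+1/n)^jR)$. Otherwise remove a point from the list, let $z$ be its rounding of width 200 with the $\lceil0.95M\rceil$-th smallest value of $f$, and let $T^{j+1}:=\{y\mid f(y)<f(z)\}$.*

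**Step 2:** *Use $\mathcal P$ to move the list into $A(T^{j+1})$, walking inside $S(T^j\cup T^{j+1})$. If $j=J$ or $\mathcal P$ gives up, return the last $z$, if any. Otherwise set $j\leftarrow j+1$ and go to Step 1.*

Earlier work on exact minimization from grid values includes the secant method of [Larson, et al, 21], which may enumerate the grid, and the method of [Veselov, et al, 20], which uses $2^{O(n^2\log n)}\log K$ comparisons. For approximate minimization of an $L$-Lipschitz function, one can treat rounding as an evaluation error of size $L\sqrt n/2$. The polynomial method of [Belloni, et al, 15] then gives error $O(Ln^{3/2})$. For arbitrary evaluation errors its loss of a factor $n$ is unavoidable up to logarithms [Risteski and Li, 16]. Theorem 4.3 reduces the error on a grid to $O(Ln/\sqrt{\ln n})$.

The closest geometric result is that of [Kannan and Vempala, 97], from which we take the use of random rounding. They relate lattice points to volume for a polytope with $m$ facets that contains a ball of radius of order $n\sqrt{\log m}$. Level sets of a nonseparable function have no such facet bound, and our main estimate, lemma 2.3, does not need one. The outline of algorithm 1.1 combines the expanding balls of [Dyer, et al, 91], the adaptive search of [Zabinsky and Smith, 92], and walks shaped by earlier samples as in [Bertsimas and Vempala, 04].

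Section 2 places convex sets of comparable volume around the nonconvex sets $A(T)$ and $S(T)$. Section 3 describes $\mathcal P$ and proves the upper bound. Section 4 contains the lower bound and the results for Lipschitz objectives and lattice points. Two proofs are deferred to the Appendix.

## 2. Underlying convex approximations

Let $Q$ be a convex body. Its *signed distance function* is

$$d(x):=\max_{\|p\|=1}\Big(p\cdot x-\max_{y\in Q}p\cdot y\Big).$$

This function is convex and 1-Lipschitz. It is negative exactly on the interior of $Q$, and elsewhere it equals the distance to $Q$. For $s\ge0$ let $g_s(x):=\mathbf E\,d(x+sW)$, which is jointly convex in $x$ and $s$.

We first compare rounding with these averages.

**Lemma 2.1.** *For all $x$ and $\sigma\ge0$:*

(1) $g_\sigma(x)\le\mathbf E\,d(Y_\sigma(x))\le g_{\sigma+1}(x)$;

(2) $\operatorname{Var}d(Y_\sigma(x))\le(2\sigma+2)^2$.

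**Proof:** Write $Y=Y_\sigma(x)$. Given $W$, the error $e=Y-x-\sigma W$ has independent coordinates of mean zero. Jensen's inequality gives the left side of (1).

If $\theta$ is the fractional part of $x_i+\sigma W_i$, then $e_i$ equals $1-\theta$ with probability $\theta$ and $-\theta$ otherwise. Let $W'$ be an independent copy of $W$. For $0\le a\le1$,

$$\mathbf E\,(e_i-a)_+=\theta(1-\theta-a)_+\le(1-a)^2/4=\mathbf E\,(W_i'-a)_+,$$

and the same bound holds for $-e_i$. Since the means agree, $\mathbf E\,h(e_i)\le\mathbf E\,h(W_i')$ for every convex $h$. Replacing one coordinate at a time gives $\mathbf E\,d(Y)\le\mathbf E\,d(x+\sigma W+W')$. The last argument is a convex combination of $x+(\sigma+1)W$ and $x+(\sigma+1)W'$, which proves (1).

For (2), let $Y^{(i)}$ be $Y$ with its $i$-th coordinate resampled. The Efron–Stein inequality (see [Boucheron, et al, 13]) states that

$$\operatorname{Var}d(Y)\le\sum_i\mathbf E\,(d(Y)-d(Y^{(i)}))_+^2.$$

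If $p$ is a subgradient of $d$ at $Y$, then $d(Y)-d(Y^{(i)})\le(2\sigma+2)|p_i|$ and $\|p\|\le1$. This gives (2). ∎

The *underlying convex approximations* to $Q$ are

$$C:=\{x\mid g_1(x)\le-12\},\qquad D:=\{x\mid g_{201}(x)\le-12\cdot201\}.$$

Both lie in $Q$, since $d\le g_s$. They are used only in the analysis.

**Lemma 2.2.**

(1) *If $x\in D$, then $\Pr(Y_{200}(x)\in\operatorname{int}Q)\ge0.97$.*

(2) *If $\Pr(Y_{200}(x)\in Q)\ge0.9$, then $x\in C$.*

(3) *If $x\in C$, then $\Pr(Y_0(x)\in\operatorname{int}Q)\ge0.97$.*

(4) *If $\Pr(Y_0(x)\in Q)\ge0.9$, then $d(x)\le2$.*

**Proof:** If $g_{\sigma+1}(x)\le-12(\sigma+1)$, lemma 2.1 and Chebyshev's inequality give $\Pr(d(Y_\sigma(x))\ge0)\le1/36$. This proves (1) and (3).

A mean and a median differ by at most one standard deviation. Hence $\Pr(Y_\sigma(x)\in Q)\ge0.9$ implies $g_\sigma(x)\le2\sigma+2$. For $\sigma=0$ this is (4).

For (2), fix a unit vector $p$. The variable $p\cdot W$ is symmetric, with second moment $1/3$ and fourth moment at most $1/3$. The Paley–Zygmund inequality gives

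$$\Pr(p\cdot W>0.1)\ge(0.97)^2/6>0.15 .$$

The rounding error $p\cdot e$ has variance at most $1/4$, so it is below $-5$ with probability at most $0.01$. Thus $p\cdot Y_{200}(x)\ge p\cdot x+15$ with probability greater than $0.1$, and so some point of $Q$ satisfies this inequality. As $p$ was arbitrary, $d(x)\le-15$. Convexity in $s$ now gives

$$g_1(x)\le\tfrac{199}{200}\,d(x)+\tfrac1{200}\,g_{200}(x)\le-14.925+2.01<-12.\qquad∎$$

Near a corner of $Q$, the set $D$ may be a distance of order $\sqrt n$ away. A comparison by dilation alone would therefore bound their volume ratio only by $\exp(O(n^{3/2}/R))$. The next lemma does better by integrating a concentration inequality over all translations.

**Lemma 2.3.** *Suppose $Q$ contains a ball of radius $R\ge c_0\sqrt n$, where $c_0=26\cdot201$. Then*

$$\operatorname{vol}\{d\le2\}\le b\operatorname{vol}D,$$

*where $b=\exp(O(1+n^2/R^2))$ depends only on $n/R$.*

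**Proof:** Let $y$ be the center of the ball, and put $s=201$, $\ell=n/R$ and $a=4\ell$. For $t\ge0$ the set $\{d\le t\}$ lies in the dilate of $Q$ about $y$ by the factor $1+t/R$. Hence

$$\operatorname{vol}\{d\le t\}\le e^{\ell t}\operatorname{vol}Q. \tag{1}$$

Next, $g_s(y)\le-R+s\sqrt n\le-12s-R/2$. By convexity, $\{g_s\le t\}$ lies in the dilate of $D$ about $y$ by the factor $1+2(t+12s)/R$. Therefore

$$\int e^{-a(g_s)_+}=\int_0^\infty ae^{-at}\operatorname{vol}\{g_s\le t\}\,dt\le2e^{24s\ell}\operatorname{vol}D. \tag{2}$$

The vector $W$ is a 1-Lipschitz image of a standard normal vector. Gaussian concentration [Boucheron, et al, 13] thus gives $\mathbf E\,e^{-ah(W)}\le e^{a^2s^2/2}e^{-a\mathbf Eh(W)}$ for every $s$-Lipschitz $h$. Take $h(w)=d(x+sw)_+$, whose mean is at least $g_s(x)_+$, and integrate over $x$:

$$\operatorname{vol}Q\le\int e^{-ad_+}=\int\mathbf E\,e^{-ad(x+sW)_+}\,dx\le e^{8s^2\ell^2}\int e^{-a(g_s)_+}. \tag{3}$$

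Combining (1), (2) and (3) proves the lemma with $b=2\exp((24s+2)\ell+8s^2\ell^2)$. ∎

We now pass from probabilities to the $M$ fixed samples. Let $\mathcal T$ consist of the sets $F\cap B(x^0,r)$, $\{f<t\}$ and $\{f\le t\}$, for real $r$ and $t$.

**Lemma 2.4.** *Let $R\ge c_0\sqrt n$. For a suitable $M=O(n\ln(nK))$, the following holds with probability at least $0.95$. For every $T\in\mathcal T$ containing a ball of radius $R$, the sets $C$ and $D$ associated with the closure of $T$ satisfy*

$$D\subseteq A(T)\subseteq C\subseteq S(T),\qquad\max\{\operatorname{vol}S(T),\operatorname{vol}T\}\le b\operatorname{vol}D.$$

**Proof:** Consider the events $\{Y_\sigma(x)\in T\}$ for $x\in\mathbf R^n$, $\sigma\in\{0,200\}$ and $T\in\mathcal T$. They are empty unless $x\in[-202,K+202]^n$. For fixed $\sigma$ and $2M$ fixed samples, such $x$ produce at most $(2M(K+405)+1)^n$ different lists of roundings. Since $\mathcal T$ is the union of two chains under inclusion, it selects at most $2(2M+1)$ subsets of each list. The total number $\Pi$ of selected subsets therefore satisfies $\ln\Pi=O(n\ln(MK))$.

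By [Vapnik and Chervonenkis, 71], some empirical frequency differs from its probability by more than $\epsilon$ with probability at most $4\Pi e^{-M\epsilon^2/8}$, provided $M\ge2/\epsilon^2$. Take $\epsilon=0.02$, and choose $M$ to make this at most $0.05$.

A convex set contains the interior of its closure. Lemma 2.2 thus gives $D\subseteq A(T)\subseteq C\subseteq S(T)\subseteq\{d\le2\}$, and lemma 2.3 gives the volume bound. ∎

## 3. Random walks and convergence

The set $S(T)$ need not be connected, so a walk on it need not approach the uniform distribution. We use a walk that stops at a random visit to its target. Its analysis requires only that the starting set and the target lie in a common convex subset.

Let $V,V'$ be independent, each with density $\prod_i\cos^2(\pi v_i/2)$ on $[-1,1]^n$. The procedure takes a list of points, a target $A'$ and a region $S$. It has three positive parameters $\delta,\alpha,\alpha'$.

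**Procedure $\mathcal P$:**

**Step 1:** *Remove points $x_0,\dots,x_n$ from the list. Let $E$ be the matrix with columns $\delta(x_i-x_0)$. Apply Step 2 independently to each remaining point $x$.*

**Step 2:** *Choose one of the following actions, with probabilities proportional to $1$, $\alpha1_{A'}(x)$ and $\alpha'$:*

- *draw $y=x+E(V-V')$, set $x\leftarrow y$ if $y\in S$, and repeat Step 2;*
- *stop, placing $x$ in the new list;*
- *give up.*

For invertible $E$, let $q$ be the density of $E(V-V')$, and define

$$\mathcal E(u):=\tfrac12\int_S\int_S(u(x)-u(y))^2q(x-y)\,dx\,dy.$$

**Lemma 3.1.** *Let $C\subseteq S$ be convex, with $B(0,1)\subseteq C\subseteq B(0,n)$. Suppose $\|Ev\|\le\lambda<1$ on $[-1,1]^n$. Then for every Borel function $u:S\to[0,1]$ there is a number $a$ with*

$$\int_C(u-a)^2\le n\lambda\operatorname{vol}C+\Gamma\mathcal E(u),\qquad\Gamma:=1+4n^2\|E^{-1}\|^2.$$

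**Proof:** See Appendix.

**Theorem 3.2.** *Let $A,A'\subseteq C\subseteq S$ be bounded Borel sets, with $C$ a convex body. Suppose $\operatorname{vol}A$ and $\operatorname{vol}A'$ are at least $\operatorname{vol}S/\beta$, and the list consists of independent uniform points of $A$. For $0<\eta<1$ put*

$$\delta=\frac{\eta^2}{64\beta n^3},\qquad\alpha=\frac{\eta^4\delta^2}{160\beta^3n^7},\qquad\alpha'=\frac{\alpha\eta}{2\beta}.$$

*Then, with probability at least $1-\eta$ over Step 1, the outcome of each walk is within total variation distance $\eta$ of a uniform point of $A'$.*

**Proof:** The procedure is affinely invariant. By John's theorem we may therefore assume $B(0,1)\subseteq C\subseteq B(0,n)$, and take $\lambda=2n^2\delta$.

The width of $C$ is at least 2 in every direction. Comparison with the cones over a hyperplane section shows that every section has area at most $(n/2)\operatorname{vol}C$. A uniform point of $A$ is thus within distance $r$ of a given hyperplane with probability at most $\beta nr$.

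Take $r=\eta/(\beta n^2)$. With probability at least $1-\eta$, each of $x_1,\dots,x_n$ is at distance at least $r$ from the affine hull of the other $n$ points. The rows of $\delta E^{-1}$ are gradients of barycentric coordinates, so their norms are then at most $1/r$. Hence $\|E^{-1}\|\le\sqrt n/(r\delta)$, and the choice of parameters gives

$$n\lambda+\Gamma\alpha\le\eta^2/(16\beta). \tag{4}$$

Fix a Borel set $A''\subseteq A'$, and let $u(x)$ be the probability that the walk from $x$ returns a point of $A''$. Let $P$ be the transition operator of the first action. Conditioning on one step gives

$$u-Pu=\alpha1_{A''}-\alpha1_{A'}u-\alpha'u. \tag{5}$$

Since $q$ is even, $\int_S(u-Pu)=0$ and $\int_Su(u-Pu)=\mathcal E(u)$. Integrating (5) therefore gives

$$0\le\operatorname{vol}A''-\int_{A'}u=\frac{\alpha'}\alpha\int_Su\le\frac\eta2\operatorname{vol}A'. \tag{6}$$

Multiplying (5) by $u$ before integrating gives $\mathcal E(u)\le\alpha\operatorname{vol}C$.

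By lemma 3.1, (4) and the Cauchy–Schwarz inequality, the averages of $u$ over $A$ and over $A'$ are both within $\eta/4$ of the same number $a$. By (6), the average over $A$ is then within $\eta$ of $\operatorname{vol}A''/\operatorname{vol}A'$. That average is the probability of returning a point of $A''$. ∎

We can now prove the main result.

**Theorem 3.3.** *Let $f$ be continuous and convex on the compact convex set $F\subseteq H$, and let $B(x^0,R)\subseteq F$ be given, with $R\ge c_0\sqrt n$. For suitable parameters, with probability at least $2/3$, algorithm 1.1 finds a feasible grid point $z$ with $f(z)\le v(R)$ within*

$$(n\ln K)^{c_1}\exp(c_1n^2/R^2)$$

*probes and real arithmetic operations.*

**Proof:** Take $M$ from lemma 2.4, and set

$$J_1=\lceil2n\ln(K\sqrt n/R)\rceil,\qquad J=J_1+\lceil\log_2(10bK^n)\rceil,$$

$$\eta=\frac1{10J((n+2)J+2)},\qquad\beta=b^2/\eta .$$

Use the parameters of theorem 3.2 in $\mathcal P$. Since $K\ge2R$, both $J$ and $M$ are $O(n\ln K)$. Also $T^{J_1+1}=F$. Assume that the conclusion of lemma 2.4 holds.

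Say that *success* occurs when Step 1 produces $z$ with $f(z)\le v(R)$. Later values of $f(z)$ can only be smaller. Before success, every $T^j$ contains a ball of radius $R$. We compare the algorithm with an *ideal run*, which redraws its list uniformly from $A(T^j)$ at each iteration and ends at success.

Let $\varphi(x)$ be the $\lceil0.95M\rceil$-th smallest value of $f$ among the roundings of $x$ of width 200. Then

$$A(\{f<t\})=\{\varphi<t\},\qquad A(\{f\le t\})=\{\varphi\le t\}.$$

For $j>J_1$ the new level is $t=\varphi(x)$, with $x$ uniform on $A(T^j)$. Of two independent uniform points, the second has strictly smaller $\varphi$ with probability at most $1/2$. Thus the conditional expectation of $\operatorname{vol}A(T^{j+1})$ is at most $\frac12\operatorname{vol}A(T^j)$.

We have $\operatorname{vol}A(F)\le K^n$, while $\operatorname{vol}A(T^j)\ge\operatorname{vol}T^j/b\ge1/b$ before success. By Markov's inequality, the ideal run fails with probability at most $bK^n2^{J_1-J}\le0.1$.

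We next check the hypotheses of theorem 3.2 before success. Take $C$ from the larger of $T^j$ and $T^{j+1}$. The required inclusions follow from lemma 2.4. For $j\le J_1$, the set $T^{j+1}$ lies in a dilate of $T^j$ by the factor $1+1/n$, so

$$\operatorname{vol}S(T^{j+1})\le b\operatorname{vol}T^{j+1}\le eb\operatorname{vol}T^j\le eb^2\operatorname{vol}A(T^j).$$

For $j>J_1$, with probability at least $1-\eta$ we have $\operatorname{vol}\{\varphi\le t\}\ge\eta\operatorname{vol}A(T^j)$. If $t>v(R)$, then $t>\min f$, so $\{f<t\}$ and $\{f\le t\}$ have the same closure. Lemma 2.4 then gives

$$\operatorname{vol}A(T^{j+1})\ge\operatorname{vol}\{\varphi\le t\}/b\ge\eta\operatorname{vol}S(T^j)/b^2 .$$

In both cases theorem 3.2 applies with the chosen $\beta$. The actual and ideal runs can therefore be coupled to agree until success, except with probability $J((n+2)J+2)\eta=0.1$.

Finally, Step 0 needs at most $b$ trials per point on average. Every walk has expected length at most $3/\alpha'$, whatever its target, and each step takes $O(M)$ probes. The expected work is thus polynomial in $n$, $\ln K$ and $b$. Cutting off the run at twenty times this bound adds failure probability at most $0.05$. The total failure probability is at most $0.05+0.1+0.1+0.05<1/3$. ∎

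## 4. Lower bounds and computational consequences

For the lower bound we take $F=H$. Methods may be randomized, may read exact values at grid points, and may return any point of $H$. As in [Risteski and Li, 16], a low point is hidden in a random direction. Here there is no evaluation error to conceal it, so we use the freedom of choosing a slope between two adjacent secants. With high probability, every value that the method sees agrees with one fixed separable function.

**Lemma 4.1.** *Let $m\ge3$ be an integer with $m^2\le\lfloor K/2\rfloor$, and move the origin to the grid point with all coordinates $\lfloor K/2\rfloor$. For every method using at most $N$ grid values, there are $\xi\in\{-1,1\}^n$ and a differentiable convex $f$ with Lipschitz constant $m\sqrt n$ such that $f(m^2\xi)=-m^2n/32$, while the returned point $x$ satisfies*

$$\Pr(f(x)<-n/8)\le(N+1)e^{-n/(32m^2)}.$$

**Proof:** Let $\psi(t)=t^2/2$ for $|t|\le m$ and $\psi(t)=m|t|-m^2/2$ otherwise. Put $f_0(x)=\sum_i\psi(x_i)$. For a grid point $z\in H$ and a sign vector $\xi$, define

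$$u_i=\psi'(z_i),\qquad p_i(z)=u_i-\tfrac14\xi_i1_{\{|z_i|<m\}}.$$

Then $\|p(z)\|\le m\sqrt n$. When $|z_i|<m$, the slope $p_i(z)$ lies strictly between the adjacent secant slopes $z_i\pm\frac12$. Otherwise it is the slope of a linear piece of $\psi$. Hence, for grid points $z,z'$,

$$f_0(z')\ge f_0(z)+p(z)\cdot(z'-z), \tag{7}$$

with strict inequality unless $p(z')=p(z)$.

Call $z$ *quiet* if $u\cdot\xi\le\|u\|\sqrt n/(4m)$. For fixed $z$ and uniform $\xi$, Hoeffding's inequality shows that this fails with probability at most $e^{-n/(32m^2)}$. Let $y=m^2\xi$. For quiet $z$,

$$\begin{aligned}
f_0(z)+p(z)\cdot(y-z)&=m^2u\cdot\xi-\tfrac12\|u\|^2-\tfrac14\sum_{|z_i|<m}(m^2-\xi_iz_i)\\
&\le\tfrac14m\sqrt n\,\|u\|-\tfrac14\|u\|^2-\tfrac18m^2n\ \le\ -\tfrac1{16}m^2n .
\end{aligned}$$

The first inequality uses $m^2-\xi_iz_i\ge m^2/2$ when $|z_i|<m$, and $u_i^2=m^2$ otherwise.

Prescribe the value $f_z=f_0(z)$ and the slope $p(z)$ at every quiet $z$. At $y$, which the last display shows is not quiet, prescribe the value $f_y=-m^2n/32$ and the slope 0. All these data satisfy (7), strictly when the slopes differ. For a small $\tau>0$ we may therefore add $\tau\|p(z)-p(z')\|^2$ to the right side.

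As in [Taylor, et al, 17], we interpolate by conjugation. With $z$ ranging over the prescribed points, set

$$\chi(p)=\max_z\{p\cdot z-f_z+\tau\|p-p(z)\|^2\},\qquad f(x)=\max_{\|p\|\le m\sqrt n}\{p\cdot x-\chi(p)\}.$$

The function $f$ is convex and has the required Lipschitz constant. It is differentiable because $\chi$ is strictly convex. Also $\chi(p)\ge p\cdot z-f_z$, with equality at $p=p(z)$, so $f$ has the prescribed values and gradients.

Fix the random choices of the method and run it on $f_0$. This determines at most $N$ inspected points, an output $x$, and a grid point $z$ nearest to $x$, all independent of $\xi$. If these grid points are all quiet, the run on $f$ is identical. Since the $u_i$ are integers, we then have

$$f(x)\ge f_0(z)+p(z)\cdot(x-z)\ge\sum_i\big(\tfrac12u_i^2-\tfrac12|u_i|-\tfrac18\big)\ge-n/8 .$$

A union bound and averaging over $\xi$ complete the proof. ∎

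**Theorem 4.2.** *Let $\sqrt n\le R\le K/28$ and $F=H$. Suppose a method uses at most $N$ grid values and, for every differentiable convex $f$, returns $x$ with $f(x)\le v(R)$ with probability at least $2/3$. Then*

$$N\ge\tfrac13\exp(c_2n^2/R^2)-1,\qquad c_2=1/(32\cdot65^2).$$

**Proof:** Let $m=\lceil64R/\sqrt n\rceil\le65R/\sqrt n$. If $32m^2>n$, the asserted bound is negative. Otherwise $m^2\le m\sqrt{n/32}\le12R$, so $B(m^2\xi,R)\subseteq H$. The function of lemma 4.1 then satisfies

$$v(R)\le-m^2n/32+m\sqrt nR\le-m^2n/64<-n/8 .$$

Hence $(N+1)e^{-n/(32m^2)}\ge2/3$, which gives the result. ∎

Theorem 3.3 competes only with balls inside $F$. Under the assumptions of [Feijoo and Meyer, 84], which make $f$ available on all of $H$, one can compete with the optimal value itself. The feasible set may then have empty interior or touch the boundary of $H$.

**Theorem 4.3.** *Let $K\ge18$ and $(n\ln K)^{c_3}\le N\le e^{c_4n}$. Let $F\subseteq H$ be a known nonempty compact convex set. Let $f$ be convex, differentiable and $L$-Lipschitz on $H$, with $L$ known. From $N$ values at grid points of $H$ one can find, with probability at least $2/3$, a point of $F$ with error*

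$$O\Big(L\sqrt{n\min\{K,\ n/\ln N\}}\Big).$$

*For $F=H$, no method improves on this by more than a constant factor.*

**Proof:** The upper bound is proved in the Appendix. For the lower bound, let $m$ be the largest integer with

$$m^2\le\min\{\lfloor K/2\rfloor,\ n/(32\ln(2N+2))\}.$$

For small $c_4$ we have $m\ge3$. By lemma 4.1, with probability at least $1/2$ the error is at least $m^2n/32-n/8\ge m^2n/64$. Scaling $f$ to have Lipschitz constant $L$ turns this into $Lm\sqrt n/64$. ∎

For $K\le n/\ln N$, the method attaining this bound uses only slopes of the separable piecewise-linear approximation of Feijoo and Meyer, centered at randomly displaced grid points.

The estimates of section 2 also extend the theorem of Kannan and Vempala to all convex bodies. In particular, a ball of radius $n$ suffices for the volume to approximate the number of lattice points within a constant factor.

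**Theorem 4.4.** *Let the convex body $Q$ contain $B(y,R)$, with $R\ge c_0\sqrt n$. Then*

$$\Big|\ln\frac{|Q\cap\mathbf Z^n|}{\operatorname{vol}Q}\Big|=O(1+n^2/R^2).$$

*For $0<\epsilon<1/2$, let $t=c_5(1+n/R+\sqrt{\ln(1/\epsilon)})$, and let $x$ be uniform on $y+(1+t/R)(Q-y)$. Then $Y_0(x)\in Q$ with probability at least $e^{-O(t^2)}$. Conditional on this event, $Y_0(x)$ is within total variation distance $\epsilon$ of uniform on $Q\cap\mathbf Z^n$.*

**Proof:** For each grid point $z$ we have $\int\Pr(Y_0(x)=z)\,dx=1$. Thus

$$Z:=|Q\cap\mathbf Z^n|=\int\Pr(Y_0(x)\in Q)\,dx.$$

Lemmas 2.2 and 2.3 give $Z\ge0.97\operatorname{vol}Q/b$.

A convex 1-Lipschitz function of independent variables, each confined to a unit interval, deviates from its median by $r$ or more with probability at most $4e^{-r^2/4}$ [Talagrand, 95]. By lemma 2.1, the median of $d(Y_0(x))$ is at least $d(x)-2$. Hence

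$$\Pr(Y_0(x)\in Q)\le4\exp(-(d(x)-2)_+^2/4).$$

Integration over level sets, using (1), gives

$$I:=\int4\exp(-(d-2)_+^2/8)\le\exp(O(1+n^2/R^2))\operatorname{vol}Q .$$

Since $Z\le I$, the first assertion follows.

The region $\{d>t\}$ contributes at most $e^{-(t-2)^2/8}I\le\epsilon Z$ to the integral for $Z$, if $c_5$ is large. The dilated body contains $\{d\le t\}$. Integrating $\Pr(Y_0(x)=z)$ over it therefore gives each $z\in Q\cap\mathbf Z^n$ a weight at most 1, and these weights total at least $(1-\epsilon)Z$. Its volume is at most $e^{nt/R}\operatorname{vol}Q$. The remaining assertions follow. ∎

For a connected network with integer supplies, one may take the flows on arcs outside a spanning tree as coordinates. Algorithm 1.1 then compares the objective only at feasible integral flows, with balls measured in those coordinates. The constants above are far too large for direct use, and no computational tests are reported.

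## Appendix

We first prove lemma 3.1.

Let $Z$ be uniform on $(1-\lambda)C$, and put $X=Z+EV$, $X'=Z+EV'$ and $\mu=(1-\lambda)^n\operatorname{vol}C$. Both $X$ and $X'$ lie in $C$. The density of $X$ is at most $1/\mu$, and that of $(X,X')$ is at most $q(x-x')/\mu$. Let $\bar u(z)$ and $h(z)$ be the mean and variance of $u(z+EV)$. Then

$$\mathbf E\,h(Z)=\tfrac12\mathbf E\,(u(X)-u(X'))^2\le\mathcal E(u)/\mu .$$

The density of $V$ is continuously differentiable. Its logarithmic gradient has mean zero and covariance $\pi^2I$. Differentiating the convolution and applying the Cauchy–Schwarz inequality gives $\|\nabla\bar u\|^2\le\pi^2\|E^{-1}\|^2h$.

For $Z$ uniform on a convex body of diameter at most $2n$, the inequality of [Payne and Weinberger, 60] (see also [Bebendorf, 03]) states that

$$\operatorname{Var}\bar u(Z)\le(2n/\pi)^2\,\mathbf E\|\nabla\bar u(Z)\|^2.$$

Therefore $\operatorname{Var}u(X)=\mathbf E\,h(Z)+\operatorname{Var}\bar u(Z)\le\Gamma\mathcal E(u)/\mu$.

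Lebesgue measure on $C$ equals $\mu$ times the law of $X$ plus a nonnegative measure of mass at most $n\lambda\operatorname{vol}C$. Taking $a=\mathbf E\,u(X)$ proves the lemma. ∎

We now prove the upper bound of theorem 4.3.

Let $1\le\kappa\le\min\{K,n\}$. We obtain error $O(L\sqrt{n\kappa})$ from $(n\ln K)^{O(1)}e^{O(n/\kappa)}$ values, and from $O(n^3)$ values when $\kappa=K$. The theorem follows by taking $\kappa$ to be the smaller of $K$ and a sufficiently large multiple of $n/\ln N$.

Put $\sigma=\sqrt\kappa\le K/2$. For $x\in H$ define

$$X=\sigma\mathbf 1+(1-2\sigma/K)x+\sigma V,\qquad Y=\lfloor X+U\rfloor,\qquad g(x)=\mathbf E\,f(X).$$

Almost surely $X,Y\in H$ and $\|Y-x\|\le3\sigma\sqrt n$. The function $g$ is convex and $L$-Lipschitz, and $|g-f|\le2L\sigma\sqrt n$.

Let $w$ be the density of $X_i$, so that $\int w'^2/w=\pi^2/\sigma^2$. With $\Lambda(t)=1-|t|$ on $[-1,1]$, we have

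$$\omega_j:=\Pr(Y_i=j)=\int_{-1}^1\Lambda(t)w(j+t)\,dt.$$

For a Lipschitz function $\Psi$ with $|\Psi|\le\Lambda$, define

$$\zeta_i(j)=\frac1{\omega_j}\int_{-1}^1\Psi'(t)w(j+t)\,dt=-\frac1{\omega_j}\int_{-1}^1\Psi(t)w'(j+t)\,dt .$$

The integer translates of $\Lambda$ sum to 1, so the Cauchy–Schwarz inequality gives $\mathbf E\,\zeta_i(Y_i)^2\le\pi^2/\sigma^2$. Consequently

$$\sum_i\mathbf E\,|\partial_if(Y)\,\zeta_i(Y_i)|\le\pi L\sqrt n/\sigma . \tag{8}$$

*The general case.* Take $\Psi(t)=\int_{|t|}^1r(1-r)\,dr$. Then $\zeta_i(Y_i)=\mathbf E[Y_i-X_i\mid Y]$. Convexity and (8) give

$$0\le\mathbf E\,f(Y)-g(x)\le\mathbf E\,\nabla f(Y)\cdot(Y-X)\le\pi L\sqrt n/\sigma .$$

Define $\varphi(x)$ by moving $x$ to the nearest point of $\lceil\sigma\rceil^{-1}\mathbf Z^n\cap H$ and averaging $O(\sigma^4n\ln K)$ independent copies of $f(Y)$ there. Each average is drawn when first needed and then stored. By Hoeffding's inequality and a union bound, with probability at least $0.95$ we have $|\varphi-g|\le\Delta:=6L\sqrt n/\sigma$ throughout $H$. Inside $F$, it follows that

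$$\{g\le t-2\Delta\}\subseteq\{\varphi<t\}\subseteq\{\varphi\le t\}\subseteq\{g\le t+\Delta\}\subseteq\{\varphi\le t+2\Delta\}\subseteq\{g\le t+3\Delta\}.$$

Measure volume in the affine hull of $F$, and suppose $t>\min_Fg+(\kappa+2)\Delta$. Dilation about a minimizer of $g$ shows that the last set has at most $b:=e^{5n/\kappa}$ times the volume of the first. It also shows that the first has volume at least $K^{-n}\operatorname{vol}F$.

These are the facts used for $j>J_1$ in the proof of theorem 3.3, now with

$$A=\{\varphi<t\},\qquad C=\{g\le t+\Delta\},\qquad S=\{\varphi\le t+2\Delta\}.$$

Start that phase with uniform points of $F$, which cost no function values. With probability at least $2/3$, in $O(n\ln K)$ iterations it finds $x\in F$ with $\varphi(x)\le\min_Fg+(\kappa+2)\Delta$. The error of $x$ is at most $(\kappa+3)\Delta+4L\sigma\sqrt n=O(L\sqrt{n\kappa})$.

*The case $\kappa=K$.* Let $Y^{i-}$ and $Y^{i+}$ be $Y$ with its $i$-th coordinate replaced by $\lfloor X_i\rfloor$ and $\lfloor X_i\rfloor+1$. Put $p_i=f(Y^{i+})-f(Y^{i-})$. These secant slopes cost $n+1$ values in all, and

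$$\partial_if(Y^{i-})\le p_i\le\partial_if(Y^{i+}).$$

Take $\Psi(t)=(1-t^2)/2$ for $t<0$ and $\Psi(t)=(1-t)^2/2$ for $t\ge0$. Then $\Psi'=1_{\{t<0\}}-\Lambda$, so

$$\mathbf E\,\partial_if(Y^{i+})=\mathbf E\,[\partial_if(Y)(1+\zeta_i(Y_i))].$$

The function $-\Psi(-t)$ gives the corresponding identity for $Y^{i-}$. By (8), $\|\mathbf Ep-\mathbf E\nabla f(Y)\|_1\le2\pi L\sqrt n/\sigma$. Averaging the gradient inequality at $Y$ now gives, for all $y\in H$,

$$f(x)-f(y)\le\mathbf Ep\cdot(x-y)+6L\sigma\sqrt n+2\pi LK\sqrt n/\sigma\le\mathbf Ep\cdot(x-y)+13L\sqrt{nK}.$$

Starting in $F$, take $nK$ steps in which $x$ is replaced by the projection $x^+$ of $x-\gamma p$ onto $F$, where $\gamma=\sqrt{K/n}/L$. For an optimal $y$,

$$2\gamma\,p\cdot(x-y)\le\|x-y\|^2-\|x^+-y\|^2+\gamma^2L^2n .$$

Sum over the steps and use $\|x-y\|^2\le nK^2$. The average iterate then has expected error at most $14L\sqrt{nK}$, and Markov's inequality completes the proof. ∎

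## References

1. M. Bebendorf: "A note on the Poincaré inequality for convex domains", *Zeitschrift für Analysis und ihre Anwendungen*, 22, 751-756, 2003.

2. A. Belloni, T. Liang, H. Narayanan and A. Rakhlin: "Escaping the local minima via simulated annealing: optimization of approximately convex functions", *Conference on Learning Theory*, 2015.

3. D. Bertsimas and S. Vempala: "Solving convex programs by random walks", *Journal of the ACM*, 51, 540-556, 2004.

4. S. Boucheron, G. Lugosi and P. Massart: *Concentration Inequalities*, Oxford University Press, 2013.

5. M. Dyer, A. Frieze and R. Kannan: "A random polynomial-time algorithm for approximating the volume of convex bodies", *Journal of the ACM*, 38, 1-17, 1991.

6. B. Feijoo and R. R. Meyer: "Piecewise-linear approximation methods for nonseparable convex optimization", Computer Sciences Technical Report 521, University of Wisconsin-Madison, 1984.

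7. R. Kannan and S. Vempala: "Sampling lattice points", *ACM Symposium on Theory of Computing*, 696-700, 1997.

8. J. Larson, S. Leyffer, P. Palkar and S. M. Wild: "A method for convex black-box integer global optimization", *Journal of Global Optimization*, 80, 2021.

9. L. E. Payne and H. F. Weinberger: "An optimal Poincaré inequality for convex domains", *Archive for Rational Mechanics and Analysis*, 5, 286-292, 1960.

10. A. Risteski and Y. Li: "Algorithms and matching lower bounds for approximately-convex optimization", *Advances in Neural Information Processing Systems*, 29, 2016.

11. M. Talagrand: "Concentration of measure and isoperimetric inequalities in product spaces", *Publications Mathématiques de l'IHÉS*, 81, 73-205, 1995.

12. A. B. Taylor, J. M. Hendrickx and F. Glineur: "Smooth strongly convex interpolation and exact worst-case performance of first-order methods", *Mathematical Programming*, 161, 307-345, 2017.

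13. V. N. Vapnik and A. Ya. Chervonenkis: "On the uniform convergence of relative frequencies of events to their probabilities", *Theory of Probability and its Applications*, 16, 264-280, 1971.

14. S. I. Veselov, D. V. Gribanov, N. Yu. Zolotykh and A. Yu. Chirkov: "A polynomial algorithm for minimizing discrete convic functions in fixed dimension", *Discrete Applied Mathematics*, 283, 11-19, 2020.

15. Z. B. Zabinsky and R. L. Smith: "Pure adaptive search in global optimization", *Mathematical Programming*, 53, 323-338, 1992.
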